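# Phase retrieval via randomized block Kaczmarz with heavy ball momentum: the sharp threshold and recovery time from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the randomized block Kaczmarz method with heavy ball momentum (RBK-HB) recovers a signal in $\mathbb C^n$ from a random start, as $n\to\infty$. The $m$ noiseless measurement vectors are independent and uniform on the sphere, and they are reused. For block size $\eta$, relaxation $\alpha$ and momentum $\beta$, we fix $s=\alpha/(\eta(1-\beta))\in(0,2)$ and assume $\eta/(1-\beta)\le n^{1-\kappa}$ for some $\kappa>0$. With $m\ge n(\log n)^{C_0}$ and a Gaussian start on the scale of the signal, the threshold is $s_*=6\pi^2/(64-3\pi^2)\approx1.722$. Below it, linear convergence sets in after $(c_s+o(1))\,n\log n/\eta$ iterations, and no earlier, with $c_s$ explicit. Above it, for polynomially bounded $m$, the iterates stay almost orthogonal to the signal for any polynomial time, although the solution is locally attracting. Below the threshold, $O(n)$ measurements suffice if the start has a fixed nonzero correlation with the signal.

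**Keywords:** Phase retrieval; randomized block Kaczmarz; heavy ball momentum; random initialization.

## 1. Introduction

Phase retrieval asks for a signal $x\in\mathbb C^n$, up to a global phase, given the intensities
$$y_i=|a_i^*x|^2,\qquad i=1,\dots,m.$$

The Kaczmarz method [1] solves a linear system by projecting onto one equation at a time. Wei [2] adapted it to phaseless equations by borrowing the missing phase from the current iterate. For $m\ge Cn$ random measurements, local linear convergence was proved in the real case in [3] and in the complex case in [4,5]. The contraction factor in [4] is $1-0.03/n$.

Duan, Zhang, Zhang and Wang [6] introduced RBK-HB, which averages $\eta$ projections and adds momentum. Their theorem assumes restricted strong convexity with constant $L/n$, a start near $x$, and $\beta<L/(4n\eta)$. Its contraction factor is at least $1-L/(\eta n)$. It therefore does not explain the acceleration, or the insensitivity to initialization, that they observe at $\beta=0.9$.

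Tan and Vershynin [7] proved global convergence of the Kaczmarz method for real signals when every step uses a fresh measurement. Differential equation limits for such online iterations show that escape from the uncorrelated region depends on the step size [8,9]. With reused data, random initialization has been analyzed for gradient descent on the intensity loss [10] and for approximate message passing [11].

We give a global theory of RBK-HB for random complex measurements with reuse. It needs no convexity assumption, and it allows $\eta\to\infty$ and $\beta\to1$. It identifies the sharp range of parameters and the exact leading term of the recovery time. We describe the iterate by two scalars, as in [7,8]. The main new step shows that reused rows carry too little information about $x$ to disturb a correlation of size $n^{-1/2}$.

## 2. Randomized block Kaczmarz with heavy ball momentum method

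Let $\|x\|=1$, and let the $a_i$ be independent and uniform on the unit sphere of $\mathbb C^n$. Put $\operatorname{ph}w=w/|w|$, $\operatorname{ph}0=1$, and
$$e_i(z)=a_i^*z-\sqrt{y_i}\,\operatorname{ph}(a_i^*z),\qquad d(z)=\min_\phi\|z-e^{\mathrm i\phi}x\|.$$

**Algorithm 1** RBK-HB [6]

**Input:** $x_{-1}=x_0$, $\eta\ge1$, $\alpha>0$, $\beta\in[0,1)$.

**For** $k=0,1,\dots$ **do**

- draw $\eta$ indices independently and uniformly, forming a multiset $\gamma_k$;
- set $G_k=\sum_{i\in\gamma_k}e_i(x_k)a_i$ and $x_{k+1}=x_k-\frac\alpha\eta G_k+\beta(x_k-x_{k-1})$.

**End for**

Write
$$s=\frac{\alpha}{\eta(1-\beta)},\qquad h=\frac\eta n,\qquad \mu=\frac h{1-\beta},\qquad \ell=\log n.$$
The effective step $\alpha/(1-\beta)$ and the speed-up from blocks with momentum are familiar in convex problems [12–14]. As in [15], set $p_k=\frac\beta{1-\beta}(x_k-x_{k-1})$ and $u_k=x_k+p_k$. Then
$$u_{k+1}=u_k-sG_k,\qquad p_{k+1}=\beta(p_k-sG_k),\qquad x_{k+1}=\beta x_k+(1-\beta)u_{k+1}.\tag{1}$$
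In particular, $x_k$ is a convex combination of $u_0,\dots,u_k$.

Number the draws consecutively. Draw $j$ lies in block $k(j)$, and we write its contribution to $G_{k(j)}$ as $e_ja_j$. Let $\tilde u_j=u_0-s\sum_{i\le j}e_ia_i$, so that $u_k=\tilde u_{\eta k}$. Abel summation over groups of $\lceil1/(1-\beta)\rceil$ blocks gives, for every seminorm,
$$|p_k|\le|p_0|+C\max_I\Big|\sum_{j\in I}e_ja_j\Big|,\tag{2}$$
where $I$ ranges over runs of at most $2\mu n$ earlier draws.

The loss and half its gradient are
$$f(z)=\frac nm\sum_i|e_i(z)|^2,\qquad g(z)=\frac nm\sum_ie_i(z)a_i.$$
Put $t=|x^*z|$, $r=\|z\|$ and $q=t^2/r^2$. By homogeneity, the expectations of $f$ and $g$ can be computed with Gaussian rows. The classical Laguerre expansion gives $n\,\mathbb E|a^*x||a^*z|=rH(q)$, where
$$H(q)=\sum_{j\ge0}H_jq^j,\qquad H_j=\frac\pi4\binom{1/2}{j}^2,\qquad H(1)=1,\quad H'(1)=\tfrac14.$$
Let $P=H+2(1-q)H'$ and $Q=H-2qH'$. The expectations are
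$$\bar f=r^2-2rH+1,\qquad \bar g=\Big(1-\frac Qr\Big)z-\frac{P-Q}r(x^*z)x.\tag{3}$$
Here $Q(0)=\pi/4$ and $P(0)=3\pi/8$. Since $H_j=O(j^{-3})$, both $H$ and $P$ are $C^1$ on $[0,1]$. Moreover $P'\ge-H'\ge-1/4$.

The iteration will follow the system
$$(t^2)'=2t^2\Big(\frac Pr-1\Big),\qquad (r^2)'=B(q,r):=-2r^2+2rH+s\bar f.\tag{4}$$

## 3. Main Convergence Result

For $0<s<2$, let $r_s$ be the positive root of $(2-s)r^2-\frac\pi2(1-s)r-s=0$. Define
$$s_*=\frac{6\pi^2}{64-3\pi^2},\qquad \lambda_s=\frac{3\pi}{8r_s}-1,\qquad K_*=\frac{n\log n}{2\eta s\lambda_s}.$$
We write w.h.p. for "with probability tending to one as $n\to\infty$".

**Theorem 1** Fix $s\in(0,2)$, $\sigma>0$, $\kappa,\delta,\rho\in(0,1)$ and $0<\nu<s(2-s)/2$. Let $\alpha,\beta,\eta$ depend on $n$ in any way such that $\alpha=s\eta(1-\beta)$ and $\eta/(1-\beta)\le n^{1-\kappa}$. There is an absolute constant $C_0$ for which the following hold.

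**(a)** Let $s<s_*$. There is $C$ such that, if $m\ge Cn$, the measurement vectors w.h.p. have the following property. From every $x_0$ with $|x^*x_0|\ge\rho$ and $\|x_0\|\le1/\rho$, with probability at least $1-\delta$ over the blocks,
$$d(x_k)^2\le C(1-\nu\eta/n)^k\quad\text{for all }k.$$

**(b)** Let $s<s_*$ and $m\ge n(\log n)^{C_0}$, and draw $x_0\sim\mathcal{CN}(0,\sigma^2I/n)$ independently. Then w.h.p. $|x^*x_k|\le\delta$ for all $k\le(1-\delta)K_*$, and
$$d(x_k)^2\le(1-\nu\eta/n)^{k-(1+\delta)K_*}\quad\text{for all }k\ge(1+\delta)K_*.$$

**(c)** Let $s>s_*$, fix $D>1$, and let $n(\log n)^{C_0}\le m\le n^D$. With $x_0$ as in (b), w.h.p. $|x^*x_k|\le1/\log n$ for all $k\le n^D$.

For example, $\alpha=1$ and $\beta=1-1/\eta$ give a recovery time asymptotically $\eta$ times shorter than that of the Kaczmarz method, for all $\eta\le n^{(1-\kappa)/2}$.

The theorem concerns the random model and large $n$. It does not treat $s=s_*$ or $s\ge2$. Our exponent $C_0$ is large and has not been optimized.

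Below, $c,C$ depend only on the fixed parameters. We use Bernstein's inequality, nets and singular value bounds for random matrices as in [16]. We also use two inequalities from [17]. If a Hilbert space martingale $M$ has total conditional variance at most $v$, then
$$\mathbb E\max\|M\|^4\le C\Big(v^2+\sum\mathbb E\|\Delta M\|^4\Big).\tag{5}$$
If also its increments are bounded by $b$, then
$$\mathbb P(\max\|M\|\ge w)\le2e^{-c\min(w^2/v,\,w/b)}.\tag{6}$$

We first establish five lemmas.

**Lemma 1** Fix $R\ge2$, and let $n^{-1/4}\le\epsilon\le1/2$ and $m\ge C\epsilon^{-3}n$. W.h.p., for all $z$ with $1/R\le\|z\|\le R$ and all unit vectors $v$,
$$\|g-\bar g\|\le\epsilon d(z),\quad |f-\bar f|\le\epsilon d(z)^2,\quad \frac nm\sum_i|a_i^*v|^2\le2,\quad \frac nm\sum_i|a_i^*v|^4\le\epsilon.$$

*Proof.* The third bound is standard. By phase invariance, it suffices to prove the first two with $\|z-x\|$ in place of $d(z)$. Put $\xi=\sqrt na^*x$, $Y=\sqrt na^*z$, $w=\sqrt na^*v$, $\theta=\epsilon^4$, and
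$$e=Y-|\xi|\operatorname{ph}Y,\qquad e'=Y-\frac{|\xi|Y}{\max(|Y|,\theta|\xi|)},\qquad e''=(2|\xi|-|Y|/\theta)_+.$$
The functions $e',e''$ are $(2/\theta)$-Lipschitz in $Y$. Whatever phase is assigned to $Y=0$,
$$|e|\le|Y-\xi|,\qquad |e-e'|\le e''\le4|Y-\xi|\,\mathbf 1\{|Y|\le2\theta|\xi|\}.$$
The last event has probability $O(\theta)$, so $\mathbb Ee''|w|\le C\epsilon\|z-x\|$.

Apply Bernstein's inequality to $e'\bar w$, $|e'|^2$, $e''|w|$ and $(|w|-n^{1/4})_+^2$. Do this on nets of relative mesh $\epsilon\theta$ for $v$ and for each of the $O(n)$ dyadic shells with $\|z-x\|\ge e^{-n}$. The nets have $e^{O(n\log(1/\epsilon))}$ points, and a relative deviation $\epsilon$ has probability at most $Ce^{-c\epsilon^2m}$. The third bound extends the estimates off the nets. This proves the first two bounds on these shells. The fourth follows from
$$|w|^4/n\le4n^{-1/2}|w|^2+4(|w|-n^{1/4})_+^2.$$

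Finally, $e_i(z)$ differs from its linearization at $x$ by at most $C|a_i^*(z-x)|^2/\sqrt{y_i}$, and $m^{-1}\sum y_i^{-1/2}\le n$ w.h.p. So the relative errors at radii below $e^{-n}$ differ from those at radius $e^{-n}$ by $O(n^2e^{-n})$. Adjusting $\epsilon$ by a constant factor finishes the proof. ∎

**Lemma 2** The function $B(0,r)$ has the sign of $r_s-r$. Also $r_s>\pi/4$, and $\lambda_s$ has the sign of $s_*-s$. If $s<s_*$, every solution of (4) with $t(0)>0$ comes arbitrarily close to $(t,r)=(1,1)$.

*Proof.* For fixed $q$, $B$ is a concave quadratic in $r$ with $B(q,0)=s$. Evaluating $B(0,\cdot)$ at $\pi/4$ and $3\pi/8$ gives the first assertions. Along a solution, $r$ stays in a compact subinterval of $(0,\infty)$. The region $q\le1$ is invariant, because $q'=-s\bar f/r^2$ on $q=1$.

Let $s<s_*$. We claim that $B(q,P(q))<0$ for $q<1$. For $j\ge2$,
$$jH_j-(j+1)H_{j+1}=\frac{8j-1}{4j+4}H_j\ge H_j.$$
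Hence $\sum_{i>j}H_i\le(j+1)H_{j+1}$ for $j\ge1$. The two sides are the coefficients of $q^j$ in $(1-H)/(1-q)$ and in $H'$. Therefore
$$\varphi(q):=\frac{1-H}{(1-q)H'}\le\varphi_0:=\varphi(0)=\frac{16}\pi-4,$$
where we used $\varphi_0>1$. The claim is equivalent to
$$\frac1s>\frac12+\frac{\varphi(1+H)-2H}{4P}.$$
At $q=0$ the right side equals $1/s_*$. Put $\Lambda=4/s_*-2$, so that $0<\Lambda<2-\varphi_0$. The function $\varphi_0-(2-\varphi_0)H-\Lambda P$ vanishes at $0$, and it decreases because $P'\ge-H'$. So the right side never exceeds $1/s_*$, which proves the claim.

It follows that $B<0$ on $\{r\ge P\}$, except at $(1,1)$. On the curve $r=P$ we have $t'=0$, and so
$$(r-P)'=r'(1+2qP'/r)<0$$
away from $(1,1)$.

Suppose a solution avoids a neighborhood of $(1,1)$. It then enters $\{r<P\}$ in finite time and stays there. From then on $t$ increases and is bounded, so $P/r-1$ is integrable. By uniform continuity, $r-P\to0$. But then $(r-P)'\le-c$ eventually, a contradiction. ∎

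In the next two lemmas the rows are fixed, and probabilities refer to the blocks.

**Lemma 3** Assume the bounds of Lemma 1 with $2R$ in place of $R$ and with $\epsilon$ small. Let $\mu\le\epsilon$, $\|p_0\|\le\epsilon^{1/8}$ and $T\ge1$. With probability at least $1-CT\epsilon^{1/2}$, the following hold for $j\le Tn$, until $\|\tilde u_j\|$ leaves $[1/R,R]$:

- $\|p_{k(j)}\|+\|\tilde u_j-x_{k(j)}\|\le C\epsilon^{1/8}$;
- $(t^2,r^2)(\tilde u_j)$ satisfies the integral form of (4) at time $sj/n$, with error at most $CT\epsilon^{1/8}$.

*Proof.* Stop if $\|x_k\|$ leaves $[1/(2R),2R]$. The term $e_ja_j$ has conditional mean $g(x_k)/n$, second moment $f(x_k)/n$ and fourth moment $O(\epsilon/n)$.

Split the draws into $O(T/\mu)$ runs of length about $\mu n$. By (5), all partial sums in all these runs are $O(\epsilon^{1/8})$, except with probability $C(T/\mu)(\mu^2+\mu\epsilon)\epsilon^{-1/2}$. With (2), this gives the first assertion and rules out the extra stopping.

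By (3), each draw now changes $(t^2,r^2)$ in conditional mean by $s/n$ times the field (4), up to $O(\epsilon^{1/8}/n)$. The conditional second moment of the change is $O(\epsilon/n)$, by the fourth bound of Lemma 1. Doob's inequality gives the second assertion. ∎

The next lemma holds for every $s<2$, including the range of part (c).

**Lemma 4** Assume the bounds of Lemma 1 with $R=2$ and a small constant $\epsilon$, and let $n$ be large. If $E_0:=d(u_0)^2+\|p_0\|^2\le c\delta$, then with probability at least $1-\delta$,
$$d(x_k)^2\le C\delta^{-1}E_0(1-\nu h)^k\quad\text{for all }k.$$

*Proof.* Rotate $z$ so that $z=(1+w_1)x+w$ with $w_1$ real and $w\perp x$. As $d=d(z)\to0$, (3) gives
$$\bar g=w_1x+w/2+o(d),\qquad \bar f=w_1^2+\|w\|^2/2+o(d^2).$$

Let $V_k=d(u_k)^2+\theta\|p_k\|^2$, where $\theta>0$ is small. Bound $d(u_{k+1})$ by the distance to the solution nearest $u_k$. That solution lies within $C\|p_k\|$ of the one nearest $x_k$. Also $\mathbb E_kG_k=hg(x_k)$ and $\mathbb E_k\|G_k\|^2\le hf(x_k)+h^2\|g(x_k)\|^2$. With $d=d(x_k)$, (1) yields
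$$\mathbb E_kV_{k+1}-V_k\le-h\Big[\frac{2s-(1+\theta)s^2}2-\theta'\Big]d^2+Chd\|p_k\|-\frac{\theta h}\mu\|p_k\|^2.$$
Here $\theta'\to0$ as $\epsilon,h,V_k\to0$. Since $\mu\to0$, the right side is at most $-\nu hV_k$ while $V_k$ is below a small constant. Apply the maximal inequality to the stopped supermartingale $V_k(1-\nu h)^{-k}$, at level $V_0/\delta$. ∎

The last lemma uses the Helffer–Ledoux spectral gap argument [18].

**Lemma 5** Let $F$ be a smooth even function on the polydisc $\{z\in\mathbb C^M:|z_i|\le1\}$ whose real Hessian has norm at most $1/100$. Under the law proportional to $e^F$ on the torus $\{|z_i|=1\}$,
$$\mathbb P(|v^*z|\ge w\|v\|)\le4e^{-cw^2}.$$

*Proof.* Add an arbitrary linear function to $F$, and use angular coordinates. Each one-site conditional density is a von Mises density times a factor whose logarithm oscillates by at most $1/100$.

A density $\pi_0$ that decreases in $|\phi|$ on $[-\pi,\pi]$ has Poincaré constant at most $\pi^2$. Indeed,
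$$|u(\phi)-u(0)|^2\pi_0(\phi)\le\pi\Big|\int_0^\phi u'^2\pi_0\Big|.$$
So every one-site spectral gap is at least $1/10$.

The off-diagonal part of the angular Hessian has norm at most $1/50$. With $L_i=\partial_i^2+(\partial_iF)\partial_i$, integration by parts gives
$$\mathbb E\Big(\sum_iL_iu\Big)^2=\sum_i\mathbb E(L_iu)^2+\sum_{i\ne j}\mathbb E\big[(\partial_{ij}u)^2-\partial_{ij}F\,\partial_iu\,\partial_ju\big]\ge\frac2{25}\mathbb E|\nabla u|^2.$$
Thus $\operatorname{Var}(\operatorname{Re}v^*z)\le13\|v\|^2$ under every linear tilt. The untilted mean is zero by evenness. This bounds the Laplace transform, and the imaginary part is treated in the same way. ∎

We can now prove the three parts of Theorem 1.

***Proof 3.1 (part (a)).*** The field (4) is locally Lipschitz in $(t^2,r^2)$ for $r>0$. By Lemma 2 and compactness, all solutions with admissible initial values reach a prescribed neighborhood of $(1,1)$ within a common time. Take $\epsilon$ to be a small constant. By Lemma 3 and Gronwall's inequality, with probability at least $1-\delta/2$ the iteration satisfies the hypothesis of Lemma 4, for $\delta/2$, within $O(1/h)$ blocks. Lemma 4 finishes the proof. The argument also allows a sufficiently small nonzero $p_0$. ∎

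***Proof 3.2 (part (b)).*** Set $\epsilon=\ell^{-80}$ and $C_0=320$.

We may take $x\sim\mathcal{CN}(0,I/n)$, with $t,r,q,d$ computed after dividing all vectors by $\|x\|$. To see this, note that conditioning on $\|x\|=\lambda$ amounts to rescaling $x_0$. This changes its law by $O(\sqrt n|\lambda-1|)$ in total variation. For every fixed $\theta>0$, the event $|\lambda-1|\le\theta/\sqrt n$ has probability bounded below. Hence a statement that holds w.h.p. for Gaussian $x$ also holds w.h.p. for unit $x$.

Consider the first $K=\lceil2K_*\rceil$ blocks, which contain $N\asymp n\ell$ draws. Call a draw *repeated* if its index occurs more than once among these draws, and *single* otherwise. Let $\Pi$ be the projection onto the span $V$ of the repeated rows. Put
$$\Pi'=I-\Pi,\qquad \vartheta=\Pi x,\qquad x'=\Pi'x.$$
The expected number of repeated draws is at most $N^2/m$. So w.h.p. there are at most $\epsilon n$ of them, and no index occurs more than $\ell$ times. Also w.h.p., $\|\vartheta\|^2\le2\epsilon$ and the Gram matrix $\Gamma$ of the distinct repeated rows satisfies $\|\Gamma-I\|\le C\sqrt\epsilon$.

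Fix a small $\zeta>0$, and then a small $\rho<\delta$. Let $\tau$ be the first $k$ with $t(u_k)\ge\rho$. We have $|rH(q)-rH(0)|\le t/4$. Hence Lemmas 2 and 3 give w.h.p., for $k\le\tau\wedge K$,
$$c\le\|x_k\|\le C,\qquad q(x_k)\le\tfrac12,\qquad \|p_k\|\le C\epsilon^{1/8}.$$
After some $k_0=O(1/h)$ they also give, at $x_k$,
$$Q/r\le1,\qquad |P/r-1-\lambda_s|\le\zeta.\tag{7}$$
All processes below are stopped at $\tau\wedge K$, or earlier if a bound already established fails.

*Step 1. The iterates are nearly orthogonal to $V$.* First condition on the rows. The draws whose index recurs later contribute $O(N^2/(mn))$ to $\mathbb E\sum|e_j|^2$. So do the draws whose index occurred earlier, because w.h.p. the matrix of all distinct rows drawn has squared norm $O(N/n)$. Thus w.h.p. $\sum_{\rm repeated}|e_j|^2\le\epsilon$. Every sum of terms $e_ja_j$ over repeated draws then has norm $O(\sqrt{\ell\epsilon})$.

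Now condition instead on the indices, $x$, $x_0$ and the repeated rows. The single rows are fresh, so $e_ja_j$ has conditional mean $\bar g(x_{k(j)})/n$. If block $k$ has $\eta_k$ single draws, (3) gives
$$\Pi u_{k+1}=\Big[1-\frac{s\eta_k}n\Big(1-\frac Qr\Big)\Big]\Pi u_k+w_k.$$
The term $w_k$ consists of three parts: the repeated draws, an error $O(h\|p_k\|+h\|\vartheta\|)$, and a martingale difference of variance $O(h\epsilon)$. So w.h.p. its partial sums are $O(\ell\epsilon^{1/8})$.

By (7), products of the bracketed factors are bounded. Their deviations from $1$ sum to $O(\ell)$. Summation by parts gives
$$\|\Pi x_k\|\le C\ell^2\epsilon^{1/8}=C\ell^{-8}.\tag{8}$$

*Step 2. The vector $\Pi x_k$ carries little information about $\vartheta$.* Just before a single draw $j$ in block $k$, let
$$D_j=\beta(x_k-x_{k-1})-\frac\alpha\eta\sum_{i<j,\ k(i)=k}e_ia_i$$
be the displacement accumulated so far. Let $W_j$ be the span of $\Pi'x_k$ and $\Pi'D_j$, and let $\chi_j$ be the norm of the projection of $x$ onto $W_j$. We show that w.h.p., for all $k\le K$,
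$$|\vartheta^*x_k|\le C\ell^3\|\Pi x_k\|\Big(n^{-1/2}+\max_{k(j)<k}\chi_j\Big).\tag{9}$$

Condition on the indices, the repeated rows, $x_0$ and $x'$. Then $\vartheta$ is $\mathcal{CN}(0,I_V/n)$. Write $a_j=\tilde a_j/\|\tilde a_j\|$ with $\tilde a_j$ standard Gaussian. Record the moduli of $\xi_i=\sqrt na_i^*\vartheta$ for the repeated rows. For each single draw, record two items:

- $R_j'=(\Pi\tilde a_j,\ |\tilde a_j^*x|)$;
- $R_j''$, consisting of the coordinates of $\tilde a_j$ in the Gram–Schmidt basis of $W_j$ and the squared norm of its component orthogonal to $V+W_j$.

By induction, the records determine $\Pi x_k$, $\Pi D_j$ and the Gram matrix of $\Pi'x_k,\Pi'D_j$. Indeed, these quantities and the next record determine the next residual and all inner products needed for the update. Repeated rows lie in $V$, so they need no further record.

Let $\mathbb P_0$ be the law of $\vartheta$ and the records when each $R_j''$ is replaced by an independent sample from its Gaussian and Gamma law. That law depends only on $\dim W_j$, which earlier records determine. For $n^{-1/2}\le\omega\le1/4$, let $\mathbb P_\omega$ be the law when the replacement begins at the first $j$ with $\chi_j>\omega$. Under both laws, $\Pi x_k$ denotes the above function of the records.

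Given the whole past, the mutual information between $\tilde a_j^*x'$ and $R_j''$ is
$$-\log(1-\chi_j^2/\|x'\|^2)+O(1/n).$$
The first term comes from the Gaussian coordinates. The second is the entropy difference between Gamma laws with consecutive shape parameters of order $n$. The chain rule, convexity and data processing give
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le CN\omega^2.\tag{10}$$

Under $\mathbb P_0$, the posterior of $\vartheta$ is explicit. Put $b_j=|\tilde a_j^*x|/\|x'\|$. The vector $\xi$ determines $\vartheta=\vartheta(\xi)$ linearly. Given the records, its phases have density proportional to $e^F$, where
$$F(\xi)=-\xi^*(\Gamma^{-1}-I)\xi+\sum_{j\ \rm single}\psi\Big(b_j,\frac{\tilde a_j^*\vartheta(\xi)}{\|x'\|}\Big),$$
$$\psi(b,w)=-|w|^2+\log\int_0^{2\pi}e^{2b\operatorname{Re}(we^{\mathrm i\phi})}\,d\phi.$$
The function $F$ is even. We now bound its Hessian.

W.h.p. all $|\xi_i|$ and $b_j$ are at most $\ell$. On the polydisc with the recorded radii, $\|\vartheta(\xi)\|^2\le2\ell^2\epsilon$. The Hessian of $\psi$ in $w$ is $2(b^2-1)I+O(\ell^3\min(1,|w|))$.

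By Bernstein's inequality and a net of $V$, w.h.p., for all unit $v\in V$ and all sets $S$ of single draws,
$$\sum_j|\tilde a_j^*v|^2\le CN,\qquad \sum_{j\in S}|\tilde a_j^*v|^2\le C(\epsilon n+|S|\ell),$$
$$\Big|\sum_j(b_j^2-1)|\tilde a_j^*v|^2\Big|\le C\ell^2\sqrt\epsilon\,N.$$
For the last bound, note that $b_j^2=|\tilde a_j^*x'|^2/\|x'\|^2+O(\ell^2\sqrt\epsilon)$. The leading term has mean one and is independent of $\Pi\tilde a_j$.

At any point of the polydisc, the first bound shows that at most $C\ell^2\epsilon^{1/3}N$ draws have $|\tilde a_j^*\vartheta(\xi)|>\epsilon^{1/3}$. Treat these with the second bound. The sum defining $F$ then has Hessian $O(\ell^6\epsilon^{1/3}N)$ in $\vartheta$. After rescaling to the unit polydisc, $F$ has Hessian $O(\ell^9\epsilon^{1/3})=o(1)$.

Let $\mathcal E$ be the event that all $|\xi_i|\le\ell$ and the rescaled Hessian has norm at most $1/100$. It holds w.h.p. and does not depend on the $R_j''$. Let $\mathcal E_\omega$ be the part of $\mathcal E$ on which $|\vartheta^*\Pi x_k|>\ell^3\omega\|\Pi x_k\|$ for some $k\le K$. Lemma 5, applied given the records, yields
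$$\mathbb P_0(\mathcal E_\omega)\le4K\exp(-cn\ell^4\omega^2).$$
We transfer this bound by the entropy inequality, in the spirit of [19]:
$$\mathbb P_\omega(\mathcal E_\omega)\le\frac{\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal E_\omega))}\le C\ell^{-3}.$$
The true records agree with those of $\mathbb P_\omega$ as long as $\chi_j\le\omega$. A union bound over $O(\ell)$ dyadic values of $\omega$ proves (9). If the maximum in (9) exceeds $1/8$, the inequality is trivial.

*Step 3. Bounding $\chi_j$.* Return to the second conditioning of Step 1. Put $a_j'=\Pi'a_j$, $X_k=x'^*u_k$ and
$$\Theta_k=n^{-1/2}+\max_{i\le k}(|X_i|+|\vartheta^*x_i|).$$
Since the single rows are fresh and $q(x_k)\le1/2$, the following hold w.h.p. Here a run means a set of consecutive single draws.

1. We have $n^{-3}\le|e_j|\le\ell/\sqrt n$ and $|x^*a_j'|+|x_{k(j)}^*a_j'|\le\ell/\sqrt n$. The lower bound holds because, given a typical value of $a_j^*x$, the variable $a_j^*x_{k(j)}$ has planar density $O(n)$.
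2. On every run of length at most $2\mu n\ell^2$, the Gram matrix of the $a_j'$ has spectrum in $[1/2,2]$.
3. Every run $I$ with $|I|\ge\ell^2$ has $\sum_I|e_j|^2\ge c|I|/n$. This holds because $|e_j|\ge c/\sqrt n$ with conditional probability at least $c$.
4. Every run $I$ ending in block $k$ satisfies
$$\Big|\sum_Ie_jx^*a_j'\Big|\le C\big(\ell^3\sqrt{|I|}+|I|\Theta_k\big)/n.\tag{11}$$
This follows from (6) after truncation, since the conditional means are $O(\Theta_k/n)$.

For $|I|\le2\mu n\ell^2$ we deduce
$$\Big|\sum_Ie_jx^*a_j'\Big|\le C\ell^3\Theta_k\Big(\sum_I|e_j|^2\Big)^{1/2}.\tag{12}$$
Use items 3 and 4 when $|I|\ge\ell^2$, and Cauchy–Schwarz otherwise.

Fix a single draw $j$ in block $k$. If $\Pi'D_j\ne0$, it is a multiple of $Z=\sum_{i<j}w_ie_ia_i'$, summed over single draws. The weights $w_i$ are nondecreasing powers of $\beta$, and the last weight is $1$.

The set $J=\{i:w_i\ge e^{-\ell^2}\}$ is a run of length at most $2\mu n\ell^2$. By item 1, the other terms are negligible. Put $S^2=\sum_Jw_i^2|e_i|^2$. Item 2 gives $\|Z\|\ge S/2$.

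Split $J$ into $O(\ell^2)$ runs on which the weights vary by a factor of at most two. Abel summation, (12) and Cauchy–Schwarz give
$$|x^*Z|\le C\ell^4\Theta_kS.$$

Next, (1) and items 1 and 2 show that $\|\Pi'(x_k-x_{k(i)})\|=o(1)$ uniformly for $i\in J$. The same two items then give $\sum_J|x_k^*a_i'|^2=o(1)$, so $|x_k^*Z|=o(S)$. Thus $\Pi'x_k$ and $Z$ are nearly orthogonal.

Finally, $\|\Pi'x_k\|\ge c$ by (8), and $|x'^*x_k|\le\Theta_k$. Hence $\chi_j\le C\ell^4\Theta_k$.

Combining this with (8) and (9) gives $|\vartheta^*x_k|\le C\ell^{-1}\Theta_k$. Also, (2) and (11) give $|x'^*p_k|\le C\ell^{-1}\Theta_k$. Absorbing the $\vartheta$ terms of $\Theta_k$, we obtain
$$|\vartheta^*x_k|+|x'^*p_k|\le C\ell^{-1}\Big(n^{-1/2}+\max_{i\le k}|X_i|\Big).\tag{13}$$

*Step 4. Growth of the correlation.* Repeated draws do not change $X_k$. By (3),
$$X_{k+1}=X_k+\frac{s\eta_k}n(\Lambda_kX_k+E_k)+M_k.$$
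Here $\Lambda_k=P/r-1+o(1)$, and $E_k$ obeys the bound (13). The martingale difference $M_k$ has second moment $O(\eta_k/n^2)$ and fourth moment $O(\eta_k^2/n^4)$. Consequently $\mathbb E\max_k|M_k|^2=o(1/n)$, so overshoots are negligible. While $\max_{i\le k}|X_i|=o(1)$, the variance of $M_k$ is also at least $c\eta_k/n^2$, by $q(x_k)\le1/2$.

Let $\omega_i=2^i\ell^{1/4}n^{-1/2}$, and let $\tau_i$ be the first time that $|X_k|\ge\omega_i$. Gronwall's inequality gives $\mathbb E|X_{k_0\wedge\tau_0}|^2=O(1/n)$, so $\tau_0>k_0$ w.h.p.

For $k_0\le k<\tau_0$, we have $\Lambda_k>0$ and $|X_kE_k|\le C\ell^{-1/2}/n$. Hence
$$\mathbb E_k|X_{k+1}|^2\ge|X_k|^2+c\eta_k/n^2.$$
By optional stopping, this phase uses $O(n\sqrt\ell)$ single draws in expectation, and so $o(n\ell)$ w.h.p.

Starting at $\tau_i$, consider the next $Cn$ single draws. By Doob's inequality, the partial sums of $M_k$ stay below $\zeta\omega_i$, except with probability $O(4^{-i}\ell^{-1/2})$. These probabilities sum to $o(1)$.

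Before $\tau_{i+1}$ we have $E_k=o(\omega_i)$, and $|\Lambda_k-\lambda_s|\le2\zeta$ by (7). Solving the linear recursion shows that each doubling takes
$$(1+O(\zeta))\,\frac{n\log2}{s\lambda_s}$$
single draws, where the implied constant depends only on $s$.

Since $t(u_k)=|X_k|+o(1)$, there are $(1+o(1))\ell/(2\log2)$ doublings before $\tau$. There are only $o(n)$ repeated draws. So for small $\zeta$, w.h.p.,
$$|\tau-K_*|\le\delta K_*/2.$$

Before $\tau$, convexity gives $t(x_k)<\rho<\delta$. At $\tau$, the vector $u_\tau$ is bounded, $t(u_\tau)\ge\rho$ and $p_\tau=o(1)$. Given the rows, $\tau$ is a stopping time for the blocks. We can therefore apply part (a) from $\tau$, with an arbitrarily small failure probability. Its constant is absorbed by $(1-\nu h)^{\delta K_*/2}\le n^{-c}$. ∎

***Proof 3.3 (part (c)).*** Keep $\epsilon=\ell^{-80}$, and take $\|x\|=1$. W.h.p. $\|x_0\|=\sigma+o(1)$, Lemma 1 holds, and all inner products between distinct vectors among $x,x_0,a_1,\dots,a_m$ are at most $\ell/\sqrt n$ in modulus. Condition on this event.

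Let $\bar r$ solve (4) with $t=0$ and $\bar r(0)=\sigma$. By Lemma 2, $\bar r$ tends monotonically to $r_s>3\pi/8$. Fix a small $\zeta>0$. Let $\tau$ be the first $k$ at which one of the following fails:
$$\big|\|u_k\|-\bar r(shk)\big|\le\zeta,\qquad \max_{v\in\{x,a_1,\dots,a_m\}}|v^*u_k|\le\sqrt\epsilon.$$
We show that $\tau>n^D$ w.h.p., which suffices by convexity. All processes are stopped at $\tau$. Each use of (6) below has superpolynomially small failure probability, so it holds for all intervals and all $v$ at once.

*The norm.* Before $\tau$, all residuals are at most $2\sqrt\epsilon$. By (6) and (2), both $p_k$ and $\tilde u_j-x_{k(j)}$ have norm $O(\epsilon^{1/4})$.

Each draw changes $\|\tilde u_j\|^2$ by $O(\sqrt\epsilon)$. The change has conditional variance $O(\epsilon/n)$ and conditional mean $\frac sn(B(0,\|\tilde u_j\|)+O(\epsilon^{1/4}))$. By (6), on every interval of $O(n)$ draws the norm follows the scalar equation up to $o(1)$. Since $r_s$ attracts all its solutions, the first condition does not fail.

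*The linear forms.* Fix $v$ and put $Y_k=v^*u_k$. If $v=a_i$, call the draws of $i$ *own* draws. If $v=x$, there are none. An own draw is *isolated* if no other own draw occurs in its block or in the preceding $\lceil\ell^2/(1-\beta)\rceil$ blocks.

W.h.p., for every row, every interval of $2n\ell$ draws contains at most $\ell^2$ own draws. It also contains only $O(1)$ non-isolated ones. Indeed, at most $C\mu n\ell^4$ draws in the interval come close enough after an own draw, and each selects $i$ with probability $1/m$. So the chance of $J$ such selections is at most $(C\mu\ell^4)^J\le n^{-\kappa J/2}$.

The other draws contribute terms of size at most $\ell/\sqrt n$, with conditional variance $O(\ell^2/n^2)$. By (6), their martingale sums over such intervals are at most $\epsilon$. By (2), they contribute $O(\epsilon)$ to $v^*p_k$. Each own draw contributes $O(\mu)$ to $\sum_kh|v^*p_k|$.

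Lemma 1 and (3) now give, in blocks without own draws,
$$Y_{k+1}=\Lambda_kY_k+w_k.$$
Here $\Lambda_k=1-sh(1-P/r)$ if $v=x$, and $\Lambda_k=1-sh(1-Q/r)$ otherwise. In both cases $|\Lambda_k-1|\le Ch$, and $\Lambda_k\le1-ch$ after $O(1/h)$ blocks.

At an isolated own draw the residual is $Y_k+O(\epsilon)$. Such a draw replaces $\Lambda_k$ by $\Lambda_k-s$, and $|\Lambda_k-s|\le\Lambda_k$ because $0<s<2$. Including these errors, the partial sums of $w_k$ over $n\ell$ draws are $O(\ell^2\epsilon)$.

Put $Y_k^*=\max_{j\le k}e^{-ch(k-j)}|Y_j|$. On an interval $[j,k]$ of at most $\ell/h$ blocks with no non-isolated draw, summation by parts gives
$$Y_k^*\le Ce^{-ch(k-j)}Y_j^*+C\ell^4\epsilon.$$
In a block with a non-isolated draw, (1) gives $Y_{k+1}^*\le CY_k^*+C\epsilon$. There are $O(1)$ such blocks in each interval.

Starting from time $\max(0,k-\lfloor\ell/h\rfloor)$, we conclude that for all $k\le\tau\wedge n^D$,
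$$Y_k^*\le C\big(e^{-c\ell}\sqrt\epsilon+\ell/\sqrt n+\ell^4\epsilon\big)<\sqrt\epsilon.$$
So the second condition does not fail either. ∎

## 4. Comparison with numerical experiments

We report no new computations. The experiments of [6] use $n=128$ and a small oversampling ratio, so they lie outside our asymptotic regime and the comparison is only qualitative.

### 4.1 Convergence rate in different settings.

The table evaluates the constants of Theorem 1 for the convergent settings of [6], all with $\alpha=1$. The last column is the supremum of the guaranteed rates $\nu\eta$.

| $\eta$ | $\beta$ | $s$ | $K_*/(n\log n)$ | $\eta s(2-s)/2$ |
|---|---|---|---|---|
| 1 | 0 | 1 | 2.81 | 0.50 |
| 8 | 0 | 0.125 | 1.12 | 0.94 |
| 8 | 0.5 | 0.25 | 0.63 | 1.75 |
| 8 | 0.9 | 1.25 | 0.43 | 3.75 |

Larger blocks permit larger momentum, and together they reduce the iteration count. The setting $\eta=1$, $\beta=0.5$, reported in [6] not to converge, has $s=2$. This is where the local rate in Lemma 4 vanishes.

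### 4.2 Sensitivity to initial points.

The condition $s<s_*$ reads $\beta<1-\alpha/(s_*\eta)$. For $\alpha=1$ and $\eta=8$ the bound is about $0.927$, consistent with the success of random starts at $\beta=0.9$ in [6].

For $\alpha=\eta=1$ the threshold is $\beta_*=\frac32-\frac{32}{3\pi^2}\approx0.419$. When $\beta_*<\beta<1/2$ and the hypotheses of Theorem 1(c) hold, a sufficiently accurate start converges linearly, while a random start fails for any polynomial time.

## References

[1] S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," Bull. Int. Acad. Pol. Sci. Lett. A 35, 355–357 (1937).

[2] K. Wei, "Solving systems of phaseless equations via Kaczmarz methods: A proof of concept study," Inverse Probl. 31, 125008 (2015).

[3] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: theoretical guarantees," Inf. Inference 8, 97–123 (2019).

[4] M. Huang and Y. Wang, "Linear convergence of randomized Kaczmarz method for solving complex-valued phaseless equations," SIAM J. Imaging Sci. 15, 989–1016 (2022).

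[5] T. Zhang and F. Yu, "Phase retrieval of complex-valued objects via a randomized Kaczmarz method," Inf. Inference 11, 823–843 (2022).

[6] Q. Duan, L. Zhang, H. Zhang, and H. Wang, "Phase retrieval via randomized block Kaczmarz by averaging with heavy ball momentum."

[7] Y. S. Tan and R. Vershynin, "Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval," arXiv:1910.12837.

[8] E. Collins-Woodfin, C. Paquette, E. Paquette, and I. Seroussi, "Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models," arXiv:2308.08977.

[9] P. Rangriz, "Limit theorems for stochastic gradient descent in high-dimensional single-layer networks," arXiv:2511.02258.

[10] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval," Math. Program. 176, 5–37 (2019).

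[11] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654.

[12] C. Paquette and E. Paquette, "Dynamics of stochastic momentum methods on large-scale, quadratic models," arXiv:2106.03696.

[13] R. Bollapragada, T. Chen, and R. Ward, "On the fast convergence of minibatch heavy ball momentum," arXiv:2206.07553.

[14] S. Garg and M. Dereziński, "Perfect parallelization in mini-batch SGD with classical momentum acceleration," arXiv:2605.18609.

[15] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," Proc. European Control Conf., 310–315 (2015).

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," Ann. Probab. 22, 1679–1706 (1994).

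[18] M. Ledoux, "Logarithmic Sobolev inequalities for unbounded spin systems revisited," Séminaire de Probabilités 35, 167–194 (2001).

[19] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," IEEE Trans. Inf. Theory 66, 302–323 (2020).
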